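# Sharp learning rates with heavy-tailed losses and the critical entropy dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Ho, Nguyen and Nguyen (2016) proved that empirical risk minimization converges at rate $n^{-\beta}$ for every $\beta<(1-2\sqrt{C/r})/(2-\gamma)$. Here $C$ is the entropy dimension of the loss class, $r$ is the number of moments of its envelope and $\gamma$ is its smallest Bernstein power. They proposed extending this result to mixing observations. We find the best possible exponent for all $C\ge1$, $r\ge2$ and $\gamma\in(0,1]$. It depends on $C$ only when $C<2$. We then prove that the same assumptions guarantee fast rates under geometric strong mixing if and only if $C<2$. Below two, mixing costs only logarithmic factors. At $C=2$, there is a bounded problem whose rate is nearly $n^{-1}$ for independent data and no better than $n^{-1/2}/\log^2n$ for mixing data. The mixing coefficients may decay as fast as any prescribed positive sequence.

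## 1 Introduction

A learning rate is called fast if it is $O(n^{-\beta})$ for some $\beta>1/2$. For bounded parametric problems satisfying Bernstein's condition with power $\gamma$, the empirical risk minimizer (ERM) attains the exponent $1/(2-\gamma)$; see, for example, Mehta and Williamson (2014). Dinh et al. (2016) replaced boundedness by an $L^r$-integrable envelope. For classes with covering numbers of order $\epsilon^{-C}$ and for $r\ge4C$, they obtained every exponent below
$$\frac{1-2\sqrt{C/r}}{2-\gamma}.\tag{1.1}$$

Their work leaves two questions. First, (1.1) exceeds $1/2$ only if $r>16C$, and no lower bound shows that moments and dimension must be traded in this way. Second, they suggest that independence can be relaxed to mixing, citing work on strongly mixing data (Steinwart and Christmann, 2009; Hang and Steinwart, 2014). That work uses covers in the supremum norm, whereas their own entropy assumption concerns $L_2$ norms.

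We answer both questions, and both answers change at $C=2$. The table gives the best exponent that the assumptions guarantee for the ERM, ignoring logarithms.

| Observations | $1\le C<2$ | $C\ge2$ |
|---|---|---|
| independent | $\min\left\{\frac1{2-\gamma},\frac{2+C-2C/r}{4-\gamma(2-C)}\right\}$ | $\min\left\{\frac1{2-\gamma},1-\frac1r\right\}$ |
| geometrically mixing | the same, always above $1/2$ | at most $(3/C-1)_+\le1/2$ |

The main construction settles the critical case $C=2$. It is a family of small sets with only linearly many traces on any finite sample, one of which nevertheless contains the whole path of a rapidly mixing walk.

## 2 Mathematical framework

Let $(Z_t)_{t\in\mathbb Z}$ be stationary with marginal $P$, and let $P_n$ be the empirical measure of $Z_1,\dots,Z_n$. Each hypothesis $f\in\mathcal F$ has a non-negative measurable loss $\ell(f)$. Write
$$\mathcal G=\ell\circ\mathcal F,\qquad F=\sup_{g\in\mathcal G}g<\infty,\qquad \mathcal E(f)=P\ell(f)-\inf_{f'\in\mathcal F}P\ell(f').$$
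An ERM $\hat f_n$ is any measurable minimizer of $P_n\ell(f)$. We assume that every member of $\mathcal G$ is a pointwise limit of a sequence from one countable subclass. In examples we specify $\mathcal G$ directly. Covering numbers are denoted by $\mathcal N$. The letter $c$ denotes positive constants that depend only on the parameters of the assumptions.

**Assumption 2.1 (Multi-scale Bernstein's condition).** The class $\mathcal F$ splits into finitely many pieces $\mathcal F_i$. Each has a risk minimizer $f_i^*\in\mathcal F$ and constants $B_i>0$, $\gamma_i\in(0,1]$ with $P(\ell(f)-\ell(f_i^*))^2\le B_i\,\mathcal E(f)^{\gamma_i}$ on $\mathcal F_i$. We put $\gamma=\min_i\gamma_i$.

**Assumption 2.2 (Entropy dimension).** For some $C,K\ge1$, all finitely supported probability measures $Q$ and all $\epsilon\in(0,1]$,
$$\mathcal N(\epsilon\|F\|_{L_2(Q)},\mathcal G,L_2(Q))\le(K/\epsilon)^C.$$

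**Assumption 2.3 (Integrable envelope).** $\|F\|_{L_r(P)}\le W$ for some $r\ge2$.

Since $\mathcal E\le W$, we may replace every pair $(B_i,\gamma_i)$ by a single pair $(B,\gamma)$ with $B\ge1$.

Call a set $\epsilon$-*separated* if its mutual distances exceed $\epsilon$. For any finite measure $\mu$ with $F\in L_2(\mu)$, an $\epsilon$-separated subset of $\mathcal G$ in $L_2(\mu)$ has size at most
$$\max\{1,(2K\|F\|_{L_2(\mu)}/\epsilon)^C\}.\tag{2.1}$$
To see this, normalize $\mu$, apply Assumption 2.2 to its empirical measures, and use the law of large numbers.

**Remark 2.1.** Dinh et al. write the entropy bound without the factor $\|F\|_{L_2(Q)}$, for all $\epsilon\le K$. Point masses then force $|g-g'|\le2K$, which excludes their $k$-means application. We use the normalized form, which is what finite VC dimension provides. A class satisfying their literal bound satisfies ours, with every $r$, after we subtract one of its members and add $2K$. This does not change the ERM. The examples of Section 4 satisfy both forms, so the threshold for mixing is the same under either reading.

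The strong mixing coefficients are $\alpha(k)=\alpha(\sigma(Z_t:t\le0),\sigma(Z_t:t\ge k))$, where $\alpha(\mathcal A,\mathcal B)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\mathcal A$, $E'\in\mathcal B$. The process is *geometrically mixing* if $\alpha(k)\le a_1\exp(-a_2k^{a_3})$ for some $a_1,a_2,a_3>0$.

Besides the inequalities of Hoeffding and Bernstein, we use four known results.

**(F1)** (Chernozhukov et al., 2014, Corollary 5.1.) Let the data be iid. Suppose a finite class has $|u|\le M$, $Pu^2\le\sigma^2\le M^2$, and covering numbers at most $(A/\epsilon)^C$ at radius $\epsilon M$ in every $L_2(Q)$, where $A\ge e$. With $\lambda=C\log(AM/\sigma)$,
$$\mathbb E\max_u|(P_n-P)u|\le c(\sigma\sqrt{\lambda/n}+M\lambda/n).$$

**(F2)** Bounded variables satisfy Ibragimov's inequality $|\mathrm{Cov}(\xi,\zeta)|\le4\alpha(\xi,\zeta)\|\xi\|_\infty\|\zeta\|_\infty$. If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then $\alpha(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)\le\sum_j\alpha(\mathcal A_j,\mathcal B_j)$ (Bradley, 2005, Theorem 5.1).

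**(F3)** (Haussler, 1995; see Mustafa, 2016, for this form.) Suppose a family of sets has VC dimension at most $d$, and its pairwise symmetric differences have measure above $\delta$ under a finitely supported probability measure. Then its size is at most twice its largest number of traces on $\lceil4d/\delta\rceil$ or fewer points.

**(F4)** (Lubotzky et al., 1988.) For each $\eta>0$ there are regular graphs, of fixed degree and arbitrarily large girth, whose simple random walks have all nontrivial eigenvalues in $[-\eta,\eta]$.

## 3 Sharp learning rates with heavy-tailed losses

Define
$$\theta=\Big(1-\frac C2\Big)_+,\qquad\frac1s=\frac\theta2+\frac{1-\theta}r,\qquad\beta_0=\frac1{2-\gamma},\qquad\beta_1=\frac{1-1/s}{1-\gamma\theta/2}.$$
Then $\beta^*=\min\{\beta_0,\beta_1\}$ is the exponent in the first row of the table.

We first show that the losses within distance $\sigma$ of an optimal loss have a local envelope of size $\sigma^\theta$ in weak $L_s$. Truncating this envelope gives the upper bound. Two examples then show that neither $\beta_0$ nor $\beta_1$ can be increased.

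The upper bound covers two sampling schemes, each with its own logarithmic factor $L$:

- **(S1)** The data are iid, and $L=\log n$.
- **(S2)** The data are geometrically mixing, $C<2$, and $L=(\log n)^{1+2/a_3}$.

Throughout, $n$ exceeds a constant depending only on the parameters.

### 3.1 Preliminaries

The next two lemmas are standard and are proved in the Appendix. The first is the chaining argument of Kolmogorov and of Pisier (1983).

**Lemma 3.1.** *Let $C<2$, and let $\mathcal U\subset L_2(\mu)$ be finite. Suppose that, for every $\epsilon>0$, its $\epsilon$-separated subsets have size at most $\max\{1,(a/\epsilon)^C\}$. For each $\tau>0$ there is a map $\pi:\mathcal U\to\mathcal U$ with $\tau$-separated range such that*
$$\big\|\max_u|u-\pi u|\big\|_{L_2(\mu)}\le c\,a^{1-\theta}\tau^\theta.$$

**Lemma 3.2.** *Under (S1) or (S2), if $|v|\le M$, $Pv^2\le\sigma^2$ and $p=2\lceil\log n\rceil$, then*
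$$\|(P_n-P)v\|_p\le c(\sigma\sqrt{L/n}+ML/n).$$

### 3.2 Local analysis of the excess loss

Fix $g^*\in\mathcal G$ and let $\mathcal U_\sigma=\{g-g^*:g\in\mathcal G,\ \|g-g^*\|_{L_2(P)}<\sigma\}$. Put $\bar\sigma^2=2B(2W)^\gamma$.

**Lemma 3.3.** *Under Assumptions 2.2 and 2.3 and either (S1) or (S2), for $n^{-1/2}\le\sigma\le\bar\sigma$,*
$$\mathbb E\sup_{u\in\mathcal U_\sigma}|(P_n-P)u|\le c\big[\sigma(L/n)^{1/2}+\sigma^\theta(L/n)^{1-1/s}\big].$$

*Proof.* By separability and monotone convergence, it suffices to treat a finite $\mathcal U\subset\mathcal U_\sigma$ containing $0$. Set $U=\max_{u\in\mathcal U}|u|$ if $C<2$, and $U=F$ otherwise. In both cases $|u|\le U$. We claim that
$$P(U>t)\le(c\sigma^\theta/t)^s\qquad(t>0).\tag{3.1}$$

For $C\ge2$ this is Markov's inequality. For $C<2$, let $\mu$ be the restriction of $P$ to $\{U>t\}$, and let $w$ be its mass. Hölder's inequality gives $\|F\|_{L_2(\mu)}\le Ww^{1/2-1/r}$. By (2.1), we may apply Lemma 3.1 with $\tau=2\sigma$. The range of $\pi$ is then a single function. Since $0\in\mathcal U$, we have $U\le2\max_u|u-\pi u|$, and therefore
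$$t\,w^{1/2}\le c\,\sigma^\theta w^{(1-\theta)(1/2-1/r)}.$$
This rearranges to (3.1).

Let $M=\sigma^\theta(n/L)^{1/s}$ and $\bar u=u\mathbf 1\{U\le M\}$. Integrating (3.1) gives
$$\mathbb E\max_u|(P_n-P)(u-\bar u)|\le2P(U\mathbf 1\{U>M\})\le c\sigma^{\theta s}M^{1-s}=cML/n.$$
As $ML/n=\sigma^\theta(L/n)^{1-1/s}$, it remains to prove
$$\mathbb E\max_u|(P_n-P)\bar u|\le c(\sigma\sqrt{L/n}+ML/n).\tag{3.2}$$

If $C\ge2$, the data are iid and $\sigma\le M$. Apply (2.1) to the restriction of any $Q$ to $\{F\le M\}$. This verifies the entropy hypothesis of (F1), which gives (3.2).

If $C<2$, apply Lemma 3.1 with $\mu=P$ and $\tau=n^{-1/\theta}$. Replacing each $\bar u$ by $\overline{\pi u}$ changes the left side of (3.2) by at most $c/n\le c\sigma\sqrt{L/n}$. At most $n^c$ functions remain. Their expected maximum is at most $n^{c/p}=O(1)$ times the bound of Lemma 3.2. ∎

### 3.3 Upper bound on the learning rate

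**Theorem 3.1.** *Under Assumptions 2.1–2.3 and either (S1) or (S2), for every $\delta\in(0,1)$,*
$$\mathcal E(\hat f_n)\le c\,\delta^{-2}(L/n)^{\beta^*}$$
*with probability at least $1-\delta$.*

*Proof.* Let $\Delta=t(L/n)^{\beta^*}$ with $t\ge1$. Suppose that $\hat f_n\in\mathcal F_i$ and $2^k\Delta<\mathcal E(\hat f_n)\le2^{k+1}\Delta$ for some $k\ge0$. Take $g^*=\ell(f_i^*)$ and $\sigma^2=2B(2^{k+1}\Delta)^\gamma$. Since $1/n\le2^k\Delta<W$, this $\sigma$ is in the range of Lemma 3.3.

The function $u=\ell(\hat f_n)-g^*$ belongs to $\mathcal U_\sigma$. It has $P_nu\le0$, so $(P-P_n)u>2^k\Delta$. Markov's inequality and a union bound over $i$ and $k$ give
$$\mathbb P(\mathcal E(\hat f_n)>\Delta)\le c\sum_{k\ge0}\Big[(2^k\Delta)^{\gamma/2-1}(L/n)^{1/2}+(2^k\Delta)^{\gamma\theta/2-1}(L/n)^{1-1/s}\Big]\le ct^{-1/2}.$$
Choose $t$ to be a large multiple of $\delta^{-2}$. ∎

### 3.4 Matching lower bound

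**Theorem 3.2.** *For all $C\ge1$, $r\ge2$ and $\gamma\in(0,1]$, there is a fixed iid problem satisfying Assumptions 2.1–2.3, with a single piece, such that every ERM satisfies*
$$\mathbb P\big(\mathcal E(\hat f_n)\ge c\,n^{-\beta^*}/\log^3n\big)\ge1/20\qquad\text{for all large }n.$$

*Proof.* **The case $\beta_0\le\beta_1$.** Let $Z$ be a uniform sign and $g_t(z)=1+tz+t^{2/\gamma}$ for $t\in[0,1]$. The class is bounded, is Lipschitz in $t$, and has $F\ge1$. So Assumptions 2.2 and 2.3 hold. The excess risk is $t^{2/\gamma}$ and $P(g_t-g_0)^2\le2t^2$, which gives Assumption 2.1.

When the sample mean $\bar Z$ is negative, the ERM has excess risk $(\gamma|\bar Z|/2)^{2/(2-\gamma)}$. By the central limit theorem, $\mathbb P(\bar Z\le-n^{-1/2})>1/20$ for large $n$.

**The case $\beta_1<\beta_0$.** Put $\kappa=1-(2-\gamma)\beta_1>0$. The definition of $\beta_1$ is equivalent to
$$\theta\kappa+2(1-\theta)(1-\beta_1-1/r)=0.\tag{3.3}$$
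In particular, $1-\beta_1\le1/r$. Define
$$\Delta_j=2^{-j\beta_1}j^{-3},\qquad M_j=2^{j+1}\Delta_j,\qquad H_j=2^{j/r}/j,\qquad N_j=\lceil2^{j\kappa}\rceil.$$
We use only $j\ge j_0$, where $j_0\ge2$ is large enough that $H_j\ge\max\{1,M_j\}$ and $N_j\ge4$ for all these $j$.

Take disjoint events $A_j$ of probability $2^{-j}$, and split $A_j$ into $N_j$ equally likely parts $A_{jk}$. Let $H=H_j$ on $A_j$ and $H=1$ elsewhere. The class consists of $H$, $H+1$ and the functions
$$g_{jk}=H+\Delta_j-M_j\mathbf 1_{A_{jk}}.$$
These are non-negative. The envelope $F=H+1$ is in $L_r$ because $\sum_jj^{-r}<\infty$.

*Bernstein's condition.* The optimal loss is $H$, and $g_{jk}$ has excess risk $\Delta_j(1-2/N_j)\ge\Delta_j/2$. Since $2^j\Delta_j^{2-\gamma}\le N_j$,
$$P(g_{jk}-H)^2\le\Delta_j^2(1+2^{j+2}/N_j)\le5\Delta_j^\gamma.$$
Thus Assumption 2.1 holds with $B=10$.

*Entropy.* Fix $Q$ and $\epsilon\in(0,1]$. Call $(j,k)$ exceptional if $M_j^2Q(A_{jk})>\epsilon^2QF^2/4$. As $QF^2\ge H_j^2Q(A_j)$, the number of exceptional pairs with a given $j$ is at most
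$$\min\Big\{N_j,\Big(\frac{2M_j}{\epsilon H_j}\Big)^2\Big\}\le N_j^\theta\Big(\frac{2M_j}{\epsilon H_j}\Big)^{2(1-\theta)}\le c\,j^{-2}\epsilon^{-C}.$$
The last step uses (3.3) and $2(1-\theta)=\min\{C,2\}\ge1$. So there are at most $c\epsilon^{-C}$ exceptional pairs in total. Every other loss is within $\epsilon\|F\|_{L_2(Q)}/2$ of $\{H+t:0\le t\le1\}$. That set is covered by $c/\epsilon$ balls of the same radius. This proves Assumption 2.2.

*The ERM.* Choose $j$ with $n\le2^j<2n$. The sample meets $A_j$ and avoids all $A_i$ with $i>j$ with probability at least
$$n2^{-j}(1-2^{1-j})^{n-1}\ge\tfrac12(1-2/n)^{n-1}\ge1/20$$
for large $n$. On this event, some $k$ has $P_n(g_{jk}-H)\le\Delta_j-M_j/n<0$. Meanwhile $H$, $H+1$ and all losses of level $i>j$ have empirical risk at least $P_nH$. Hence the ERM has level at most $j$, and its excess risk is at least $\Delta_j/2$. ∎

### 3.5 Comparison to related work

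The exponent $\beta_1$ is a weighted average of $1-1/r$ and $\beta_0$. Hence $\beta^*$ is always strictly larger than (1.1), and it exceeds $1/2$ whenever $r>2$, in every dimension. Heavy tails leave the exponent unchanged exactly when $1-1/r\ge1/(2-\gamma)$.

For $C\ge2$, the upper bound is a routine consequence of (F1), and we claim no novelty for it. The term $n^{-(1-1/r)}$ corresponds to the effect of large errors on least squares, which Han and Wellner (2019) showed to be unavoidable. Kuchibhotla and Patra (2022) obtain rates for least squares from an assumed growth of the local envelope. Here that growth, (3.1), is deduced from the entropy dimension, and the resulting dependence on $(C,r,\gamma)$ is shown to be exact.

Grünwald and Mehta (2020) treat unbounded losses under different conditions. Robust estimators can be faster than the ERM (Mathieu and Minsker, 2021), and Theorem 3.2 does not restrict them.

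## 4 Application: learning from strongly mixing observations

Under $\beta$-mixing, coupling transfers entropy bounds from independent to dependent data (Yu, 1994). Results under strong mixing typically assume supremum-norm covers, as in the papers cited in Section 1, or bracketing bounds (Andrews and Pollard, 1994). VC classes satisfy a uniform law of large numbers under any ergodic sampling (Adams and Nobel, 2010). However, that theorem gives no rate, and their bracketing numbers can grow arbitrarily fast (van Handel, 2013). These results do not locate the entropy dimension at which fast rates are lost.

**Theorem 4.1.** *For each $C\ge2$ there are a stationary process with $\alpha(k)\le e^{-k}$ and a countable class of losses in $[0,4/3]$ with the following properties. Assumption 2.1 holds with a single piece and $\gamma=1$, Assumption 2.2 holds with dimension $C$, and every ERM satisfies*
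$$\mathbb P\big(\mathcal E(\hat f_n)\ge c\,n^{-(3/C-1)_+}/\log^2n\big)\to1.$$
*For $C=2$, the bound $e^{-k}$ may be replaced by any positive sequence.*

Since $\beta^*>1/2$ whenever $C<2$, Theorems 3.1 and 4.1 give the threshold.

**Corollary 4.1.** *Fix $C\ge1$, $r\ge2$ and $\gamma\in(0,1]$. Assumptions 2.1–2.3 guarantee a fast rate for the ERM under geometric mixing if and only if $C<2$. In that case the best exponent is $\beta^*$.*

The proof of Theorem 4.1 starts from a walk through a layered random graph. The ancestors of its endpoint contain its whole path. Ancestor sets have few traces where the graph resembles a forest, but a rapidly mixing graph cannot resemble a forest at all scales. We therefore divide the vertices into groups whose sizes decay doubly exponentially, so that at most one group is troublesome at each scale. This choice of sizes comes from the dense graphs without regular subgraphs of Pyber, Rödl and Szemerédi (1995).

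**Lemma 4.1.** *For every integer $R\ge2$ and every $\eta\in(0,1)$, there are a time-inhomogeneous Markov chain $x_1,\dots,x_R$ on a finite set $V$ and a family $\mathcal A$ of subsets of $V$ such that:*

1. *$\mathcal A$ has at most $9m$ traces on any set of $m\ge1$ points;*
2. *$\alpha(x_i,x_{i+1})\le\eta$ for $i<R$;*
3. *$\sum_i\mathbb P(x_i\in A)\le1/8$ for every $A\in\mathcal A$;*
4. *with probability at least $1-\eta$, some $A\in\mathcal A$ contains all of $x_1,\dots,x_R$.*

*Proof.* We choose large integers $D$, $T$ and $\Lambda$, in that order. Put $b=D^R$ and $N=\Lambda^{2^{RT+1}}$. Let $V$ be the disjoint union of $RT$ *clouds*, of sizes
$$N_\tau=N/\Lambda^{2^\tau},\qquad\tau=1,\dots,RT.$$
The layer $V_i$ consists of the clouds with $(i-1)T<\tau\le iT$. Every cloud has at least $\Lambda$ vertices, and
$$|V|\le2N/\Lambda^2,\qquad|V_{i+1}|\le2N_{iT}/\Lambda^2.\tag{4.1}$$

Let $\mu_i$ choose a uniform cloud of $V_i$ and then a uniform vertex in it. Each vertex of $V_i$, $i<R$, draws $D$ children from $\mu_{i+1}$, with all draws independent. Given this graph, the chain starts from $\mu_1$ and follows a uniform outgoing edge at each step. Let $\nu_i$ be the law of $x_i$.

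Call a vertex of $V_i$ *good* if its $D^{R-i}$ paths to $V_R$ end in different clouds. For $y\in V_R$, let $A_y$ be the set of good ancestors of $y$, counting each vertex as its own ancestor. As $y$ ranges over one cloud, the sets $A_y$ are pairwise disjoint.

*Step 1: mixing.* For $E\subset V_{i+1}$, let $p_E(x)$ be the fraction of edges from $x$ that enter $E$. The quantity $\int|p_E-\mu_{i+1}(E)|\,d\mu_i$ has mean at most $1/(2\sqrt D)$. It is a weighted average of independent variables in $[0,1]$, with weights at most $1/N_{iT}$. By Hoeffding's inequality, it exceeds $1/\sqrt D$ with probability at most $\exp(-N_{iT}/(2D))$. By (4.1) and a union bound, it is at most $1/\sqrt D$ for all $i$ and $E$, with probability tending to one as $\Lambda\to\infty$.

On this event, induction on $i$ gives
$$|\nu_{i+1}(E)-\mu_{i+1}(E)|\le\int|p_E-\mu_{i+1}(E)|\,d\nu_i\le\frac1{\sqrt D}+\|\nu_i-\mu_i\|_{TV}\le\frac i{\sqrt D}.\tag{4.2}$$
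The covariance of $\mathbf 1_{E'}(x_i)$ and $\mathbf 1_E(x_{i+1})$ equals
$$\int(\mathbf 1_{E'}-\nu_i(E'))(p_E-\mu_{i+1}(E))\,d\nu_i.$$
Hence $\alpha(x_i,x_{i+1})\le R/\sqrt D$.

*Step 2: good vertices.* Reveal the descendants of a fixed vertex one edge at a time. At most $b$ edges are revealed, and each enters a previously visited cloud with conditional probability at most $b/T$. If this never happens, the vertex is good. By Markov's inequality, with probability at least $1/2$,
$$\sum_i\mu_i(\text{not good})\le2Rb^2/T.\tag{4.3}$$

*Step 3: collisions.* Fix $S\subset V$ with $|S|=m$. Call a cloud *large* if $N_\tau\ge\sqrt{Nm}$. Reveal, once each, the edges leaving $S$ and its descendants. This involves at most $bm$ edges and $bm$ vertices. An edge is a *collision* if it enters a large cloud at a vertex that belongs to $S$ or was reached earlier.

Each edge is a collision with conditional probability at most $bm/\sqrt{Nm}$. So the probability that some nonempty $S$ has at least $4|S|$ collisions is at most
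$$\sum_{m=1}^{|V|}\Big(\frac{eN}m\Big)^m\binom{bm}{4m}\Big(b\sqrt{\frac mN}\Big)^{4m}\le\sum_{m=1}^{|V|}\Big(\frac{eb^8m}N\Big)^m\le\sum_{m\ge1}\Big(\frac{2eb^8}{\Lambda^2}\Big)^m.$$
This tends to zero as $\Lambda\to\infty$. We may therefore fix a graph that satisfies (4.2) and (4.3) and in which every nonempty $S$ has fewer than $4|S|$ collisions.

*Step 4: traces.* Let $|S|=m$, and let $S(v)$ be the set of ancestors of $v$ in $S$. We count the nonempty sets $A_y\cap S$ according to the cloud of $y$.

- *Large clouds.* Suppose $v$ is in a large cloud and $S(v)\ne\emptyset$. If $v$ is neither in $S$ nor the endpoint of a collision, exactly one revealed edge enters it. The tail $v'$ of that edge has $S(v')=S(v)$, and lies in an earlier, hence large, cloud. Tracing back, $S(v)$ takes at most $m+4m$ nonempty values. Since $A_y\cap S$ is the good part of $S(y)$, these clouds give at most $5m$ traces.
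- *Clouds with $N_\tau\le m$.* Together they have at most $2m$ vertices, so they give at most $2m$ traces.
- *The remaining clouds.* These satisfy $\sqrt{N/m}<\Lambda^{2^\tau}<N/m$, which holds for at most one $\tau$. Its sets $A_y$ are disjoint, so they give at most $m$ nonempty traces.

Including the empty set, there are at most $8m+1\le9m$ traces.

*Step 5: the family.* Let $\mathcal A$ consist of those $A_y$ with $\sum_i\nu_i(A_y)\le1/8$. By disjointness, at most $8R$ vertices $y$ of each cloud are discarded. They have $\mu_R$-mass at most $8R/\Lambda$. The path lies in $A_{x_R}\in\mathcal A$ unless it visits a vertex that is not good or $x_R$ is discarded. By (4.2) and (4.3), this has probability at most
$$2Rb^2/T+8R/\Lambda+R(R+1)/\sqrt D.$$
Choosing $D$, then $T$, then $\Lambda$ large proves all four claims. ∎

We next make the walk stationary by starting an independent copy at every time, a familiar device in the construction of mixing sequences. This multiplies the covering numbers by $R$.

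**Lemma 4.2.** *Let $2\le C\le3$. For every integer $R\ge2$ and every $\eta\in(0,1)$, there are a stationary process $(Y_t)$ on a finite set and a finite class $\Phi$ of $[0,1]$-valued functions such that:*

- *(a) $\mathcal N(\epsilon,\Phi,L_2(Q))\le c_0R^{3-C}\epsilon^{-C}$ for all $Q$ and $\epsilon\in(0,1]$, with $c_0$ absolute;*
- *(b) $\mathbb E\phi(Y_1)\le1/8$ for every $\phi\in\Phi$;*
- *(c) with probability at least $1-\eta$, some $\phi\in\Phi$ has $\phi(Y_t)\ge1/2$ for $t=1,\dots,R$;*
- *(d) if $C=2$, then $\alpha(1)\le\eta$ and $\alpha(R)=0$; if $C>2$, then $\alpha(k)\le\eta^k$ for all $k$.*

*Proof for $C=2$.* Apply Lemma 4.1 with $\eta/R$ in place of $\eta$, and take independent copies $x^{(u)}$, $u\in\mathbb Z$, of the chain. Set
$$Y_t=(x_1^{(t-1)},x_2^{(t-2)},\dots,x_R^{(t-R)}),\qquad\phi_A(v_1,\dots,v_R)=\max_i\mathbf 1_A(v_i)\quad(A\in\mathcal A).$$
Property 3 gives (b). Since $x_t^{(0)}$ is a coordinate of $Y_t$ for $1\le t\le R$, property 4 gives (c).

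Each copy appears at only $R$ consecutive times, so $\alpha(R)=0$. Fewer than $R$ copies appear both at times $t\le0$ and at times $t\ge1$. By the Markov property, the two parts of such a copy have coefficient $\alpha(x_i,x_{i+1})\le\eta/R$. Then (F2) gives $\alpha(1)\le\eta$.

Finally, let $\bar Q$ be the average of the $R$ marginals of $Q$. Then
$$\|\phi_A-\phi_{A'}\|_{L_2(Q)}^2\le R\,\bar Q(A\triangle A').$$
By property 1, $\mathcal A$ has VC dimension at most $5$. By (F3), a maximal $\epsilon$-separated subset of $\Phi$ has at most $18\lceil20R/\epsilon^2\rceil$ elements. This proves (a). ∎

The case $C>2$, which Corollary 4.1 does not need, is proved in the Appendix.

*Proof of Theorem 4.1.* Assumption 2.2 weakens as $C$ grows, so we may assume $C\le3$. For $j\ge1$, put
$$R_j=2^j,\qquad h_j=\tfrac13R_j^{1-3/C},\qquad p_j=\frac1{j(j+1)}.$$
Take independent processes $Y^j$ and classes $\Phi_j$ from Lemma 4.2, with parameters $R_j$ and $\eta_j\le2^{-j}$. Let $(J_t)$ be an independent iid sequence with law $(p_j)$, and set $Z_t=(J_t,Y_t^{J_t})$.

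By (F2), the mixing coefficients of $Z$ are at most the sums of those of the $Y^j$. For $C>2$, the choice $\eta_j=2^{-j}/e$ gives $\alpha(k)\le e^{-k}$. For $C=2$ and any positive sequence $(\omega_k)$, the choice $\eta_j\le2^{-j}\min_{k\le R_j}\omega_k$ gives $\alpha(k)\le\omega_k$.

The class consists of the constant $1$ and the losses
$$g_{j,\phi}(i,y)=1+h_j\mathbf 1\{i=j\}(1-4\phi(y)),\qquad j\ge1,\ \phi\in\Phi_j.$$
All take values in $[0,4/3]$, and $F\ge1$.

*Bernstein's condition.* By (b), $P(g_{j,\phi}-1)\ge h_jp_j/2$. Also $P(g_{j,\phi}-1)^2\le9h_j^2p_j\le3h_jp_j$. So the constant loss is optimal, and Assumption 2.1 holds with $B=6$ and $\gamma=1$.

*Entropy.* Let $Q$ give mass $q_j$ to level $j$. All levels with $4h_j\sqrt{q_j}\le\epsilon$ lie in the $\epsilon$-ball around $1$. By (a), applied to $Q$ conditioned on level $j$, any other level is covered by
$$c_0R_j^{3-C}(4h_j\sqrt{q_j}/\epsilon)^C\le c\,q_j^{C/2}\epsilon^{-C}\le c\,q_j\epsilon^{-C}$$
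balls of radius $\epsilon$. Summing over $j$ proves Assumption 2.2.

*The ERM.* Choose $j$ with $n\le R_j<2n$, and let $\hat p_i$ be the frequency of $i$ in $J_1,\dots,J_n$. Since $\mathbb E\sum_i(\hat p_i-p_i)^2\le1/n$, we have $\sup_i|\hat p_i-p_i|\le p_j/8$ with probability at least $1-64/(np_j^2)$, which tends to one. Suppose that this holds, together with (c) at level $j$.

Some loss then has empirical risk at most $1-h_j\hat p_j<1$. So the ERM is some $g_{i,\phi}$ with $3h_i\hat p_i\ge h_j\hat p_j$. If $i\le j$, then $h_ip_i\ge h_jp_j$. If $i>j$, then $h_i\le h_j$ and
$$h_ip_i\ge h_i\hat p_i-h_jp_j/8\ge h_j\hat p_j/3-h_jp_j/8\ge h_jp_j/6.$$
In both cases $\mathcal E(\hat f_n)\ge h_jp_j/12\ge c\,n^{1-3/C}/\log^2n$. ∎

For iid samples from the same marginal, Theorem 3.1 applies to this class with every $r$ and gives the rate $n^{-1+o(1)}$. The slowdown is therefore caused entirely by dependence.

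## 5 Discussion and future work

With independent data, the exponent of Dinh et al. can be raised to $\beta^*$ and no further. The number of moments need not grow with the dimension. With strongly mixing data, their assumptions give fast rates exactly when $C<2$. From $C=2$ on, no positive rate of decay of the mixing coefficients restores them, so an extension needs more, such as bracketing bounds or $\beta$-mixing.

Three questions remain open. For mixing data and $2\le C<3$, we have no upper bound on the risk matching Theorem 4.1. Our lower bounds concern the ERM, and we have not located the threshold for arbitrary estimators. Finally, we have not optimized the logarithmic factors or the dependence on $\delta$.

## Appendix

*Proof of Lemma 3.1.* Choose nested sets $\mathcal T_0\subset\mathcal T_1\subset\cdots$, with $\mathcal T_j$ a maximal $2^{-j}\tau$-separated subset of $\mathcal U$. For large $j$, every $u$ agrees $\mu$-almost everywhere with a member of $\mathcal T_j$. Link each member of $\mathcal T_{j+1}$ to a nearest member of $\mathcal T_j$, and define $\pi u$ by following the links to $\mathcal T_0$.

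At level $j$ there are at most $(2^{j+1}a/\tau)^{C}$ nonzero links, each of norm at most $2^{-j}\tau$. Bounding a maximum of squares by their sum gives
$$\big\|\max_u|u-\pi u|\big\|_{L_2(\mu)}\le\sum_{j\ge0}(2^{j+1}a/\tau)^{C/2}\,2^{-j}\tau\le c\,a^{1-\theta}\tau^\theta.$$
The series converges because $C<2$. ∎

*Proof of Lemma 3.2.* Under (S1), put $q=1$. Under (S2), choose an integer $q\le c(\log n)^{2/a_3}$ with $4pn^p\alpha(q)\le1$. In both cases $pq\le cL$ and $q\le n$.

Let $S$ be the sum of $v(Z_t)-Pv$ over the times $t\in\{1,\dots,n\}$ in one residue class modulo $q$. It has at most $2n/q$ terms. Let $S'$ be the corresponding sum of independent copies. Expand $S^p$ into at most $n^p$ monomials. Applying the covariance inequality in (F2) at most $p$ times to each monomial gives
$$\mathbb ES^p\le\mathbb E(S')^p+4pn^p\alpha(q)(2M)^p.$$
As $p$ is even, Bernstein's inequality in moment form yields
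$$\|S\|_p\le\|S'\|_p+2M\le c(\sigma\sqrt{pn/q}+pM).$$
Sum over the $q$ classes and divide by $n$. ∎

*Proof of Lemma 4.2 for $2<C\le3$.* Let $Y$ be the stationary simple random walk on a graph from (F4), with graph distance $d$. The eigenvalue bound and the Markov property give (d). Put $\rho=2R$ and
$$\phi_v(x)=(1-d(x,v)/\rho)_+.$$
Taking $v=Y_1$ gives (c). Let $b$ bound the size of a ball of radius $\rho$; it depends only on $\rho$ and the degree. Choose the girth larger than $8b^{2+2/(C-2)}$. The graph then has more than $8b$ vertices, which gives (b).

For (a), call $v$ *heavy* if its ball of radius $\rho$ has $Q$-mass above $\epsilon^2$. All other $\phi_v$ are within $\epsilon$ of zero. There are at most $b/\epsilon^2$ heavy vertices, so we are done if $b\le\epsilon^{2-C}$.

Otherwise the union of the heavy balls has fewer than $b^{2+2/(C-2)}$ vertices, so it induces a forest. For heavy $v$, the function $\phi_v$ vanishes outside this forest and is unchanged when distances are measured inside it.

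Root each tree of the forest. For a vertex $a$ whose depth is a multiple of $\rho$, let $T_a$ consist of $a$ and its descendants at distance less than $3\rho$. Each vertex lies in at most three such sets, so $\sum_aQ(T_a)\le3$. Assign a heavy vertex of depth in $[k\rho,(k+1)\rho)$ to its ancestor $a$ at depth $(k-1)_+\rho$. Its ball lies in $T_a$, so $Q(T_a)>\epsilon^2$ for every $a$ that is used.

Fix such an $a$, and write $|x|=d(a,x)$ in the tree $T_a$. Let $u_v(x)$ count the edges common to the paths from $a$ to $v$ and from $a$ to $x$. Then $d(x,v)=|x|+|v|-2u_v(x)$. For $v,v'$ assigned to $a$, both $\phi_v$ and $\phi_{v'}$ vanish outside $T_a$, and on $T_a$,
$$|\phi_v-\phi_{v'}|\le\frac{\big||v|-|v'|\big|+2|u_v-u_{v'}|}\rho.\tag{A.1}$$

Give each edge of $T_a$ a length equal to the $Q$-mass of the part of $T_a$ below it. The total length is at most $3\rho Q(T_a)$. Moreover, $\int_{T_a}|u_v-u_{v'}|\,dQ$ is at most the length of the path from $v$ to $v'$.

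Cut a depth-first tour of $T_a$ into pieces of length $\rho\epsilon^2/32$. This divides the vertices assigned to $a$ into at most $193\,Q(T_a)/\epsilon^2$ groups. Since $|u_v-u_{v'}|\le2\rho$, within a group we have
$$\int_{T_a}|u_v-u_{v'}|^2\,dQ\le\rho^2\epsilon^2/16.$$

Subdivide each group by placing the integers $|v|<2\rho$ in intervals of length $\rho\epsilon/2$. This gives at most $\min\{2\rho,5/\epsilon\}$ subgroups. By (A.1), each has diameter at most $\epsilon$ in $L_2(Q)$. Summing over $a$,
$$\mathcal N(\epsilon,\Phi,L_2(Q))\le1+579\,\epsilon^{-2}\min\{4R,5/\epsilon\}\le c_0R^{3-C}\epsilon^{-C}.\qquad∎$$
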